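# The Least Acceleration for Distributed Prescribed-Time Convex Optimization with Inexact Position Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networked Euler–Lagrange agents that must solve a convex optimization problem by a prescribed time $T$ with bounded acceleration. They communicate only by observing their neighbors' positions, with arbitrary errors of size at most $\eta>0$. Controllers are deterministic, and each agent measures its own state and gradient exactly. Exact convergence then cannot be guaranteed, and we determine the cost of approximate convergence. Consider $N$ agents on a path, in fixed dimension $n$, with strongly convex objectives, Lipschitz gradients and a fixed condition number bound $\kappa>1$. For fixed $\alpha>0$ with $n\alpha\notin\mathbb Z$, the least acceleration that guarantees relative accuracy $N^{-\alpha}$ is
$$(2+o(1))\,\eta\,\big(\lceil n\alpha\rceil N/T\big)^2\qquad(N\to\infty).$$
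For quadratic objectives the factor $\lceil n\alpha\rceil$ disappears. For point masses these are torque bounds. Up to a constant factor, the upper bound extends to the torque of uncertain Euler–Lagrange agents whose inertia and Coriolis terms have known bounds.

## 1. Introduction

Distributed convex optimization for networked Euler–Lagrange systems asks a team of robots to meet at the minimizer of a sum of private objectives (Zhang et al., 2017). Prescribed-time control (Song et al., 2017) adds a deadline. Zuo, Li and Zhu (2024) solve the resulting distributed prescribed-time convex optimization (DPTCO) problem with bounded torques and very little information. Each agent measures its gradient only at its current position, and neighbors exchange only positions. Their theorem assumes that these positions are received exactly.

Certain classes of prescribed-time algorithms are known to be fragile under measurement noise (Aldana-López et al., 2023). Abdel Aal et al. (2026) give converse results in terms of gain, and leave input energy and noise open. These works do not determine what the best network controller can do with a given actuator and sensor.

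Communication lower bounds come closer. Tsitsiklis and Luo (1987) count the bits exchanged by two optimizers. Scaman et al. (2017) prove a running-time bound of order $D\sqrt\kappa\ln(1/\varepsilon)$ for diameter $D$ and accuracy $\varepsilon$. It concerns high dimension and methods restricted to linear spans of local information. Tyurin (2026) treats bandwidth constraints for a family of stochastic methods. Assadi et al. (2019) prove a trade-off between rounds and bits for planar linear programs. In these models the communication channel is given. Here the channel is the motion of the robots, so its delay and capacity depend on the acceleration bound.

This paper determines how much of the DPTCO guarantee survives a sensing error $\eta>0$. It makes three contributions.

First, we give an algorithm that uses measured gradients and positions only, and reaches accuracies far below $\eta$ on every connected graph. It assumes a known graph, a common clock, and exact measurements of each agent's own state and gradient.

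Second, we prove a lower bound for every deterministic controller with bounded acceleration. It holds even if each agent knows its whole objective function.

Third, the two bounds match, including the constant, on long paths in fixed dimension, except at isolated accuracy exponents (Theorem 5.1). The least acceleration is a staircase function of that exponent, and its leading term is the same for all $\kappa>1$. On graphs of size polynomial in their diameter, the bounds match up to constants at sufficiently fine accuracy.

Section 2 states the problem. Sections 3 and 4 give the algorithm and the lower bound, Section 5 combines them, and Section 6 concludes. The lemmas are proved in the appendices.

## 2. Notations and Preliminaries

### 2.1 Notations

Norms are Euclidean, $e_1,\dots,e_n$ is the standard basis, and $\mathbb B(c,r)$ is a closed ball. The undirected graph $\mathcal G$ has $N\ge2$ nodes, diameter $D$ and radius $H$. If it is connected, then $H\le\min\{D,N/2\}$. A *boundary agent* of a set $S$ is a member of $S$ with a neighbor outside $S$.

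We use two standard volume estimates for $0<\delta\le1$. The unit ball of $\mathbb R^n$ contains a $\delta$-net of at most $(1+2/\delta)^n$ points. It also contains at least $\delta^{-n}$ points at mutual distance at least $\delta$.

### 2.2 Problem Formulation

Agent $i$ obeys
$$M^i(q^i)\ddot q^i+C^i(q^i,\dot q^i)\dot q^i=\tau^i,\qquad y^i=q^i\in\mathbb R^n. \tag{1}$$
The agents seek the minimizer $z^*$ of $F=\frac1N\sum_if^i$.

**Assumption 2.1.** The graph $\mathcal G$ is connected.

**Assumption 2.2.** Each $f^i$ is $\rho$-strongly convex with $\varrho$-Lipschitz gradient, where $\kappa=\varrho/\rho>1$. Moreover $\|z^*\|\le R$ and $\|\nabla f^i(0)\|\le\varrho R$. The agents start at rest in $\mathbb B(0,R)$.

**Assumption 2.3.** Agent $i$ knows the time and its own state. From each neighbor $j$ it receives only a signal $\hat y^{ij}$ satisfying
$$\|\hat y^{ij}(t)-y^j(t)\|\le\eta\quad\text{for all }t\ge0, \tag{2}$$
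where $\eta>0$.

Since agent $i$ knows $y^i$, this is the same as sensing relative positions with error $\eta$.

**Definition 2.1.** An *$A$-bounded controller* consists of one deterministic rule per agent. The rule maps $f^i$, $y^i(0)$ and any received signals to a trajectory that starts at rest from $y^i(0)$ and has $A$-Lipschitz velocity. The trajectory on $[0,t]$ depends on the signals only through their values on $[0,t)$. The rules may depend on $\mathcal G$ and on all problem constants.

A *run* is a family of trajectories and signals consistent with the rules and with (2). The *error* of a controller is the supremum of $\max_i\|y^i(T)-z^*\|$ over all runs and all data satisfying Assumption 2.2. We write $A^*(\varepsilon)$ for the infimum of those $A$ for which some $A$-bounded controller has error at most $\varepsilon$.

**Remark 2.1.** Point masses, $M^i=m_0I$ and $C^i=0$, belong to the class of Zuo et al. (2024). For them, saturating the torque at $U$ gives an $A$-bounded controller with $A=U/m_0$. The least torque is therefore $m_0A^*(\varepsilon)$.

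## 3. Algorithm Design and Summation by Motion

Throughout this section, $h>0$ satisfies $Ah^2>2\eta$.

### 3.1 Summation by Motion

An agent that accelerates from rest for time $h$ moves farther than $\eta$, so its neighbors can read the direction. Bits sent in this way can be added while they travel.

**Lemma 3.1.** Suppose all agents rest at a common known point. Each holds a list of $P$ nonnegative integers, and every entry of the sum of the lists is below $2^L$. Then within time $(2H+8PL)h$ all agents can learn this sum and return to rest at that point. Accelerations are at most $A$ and speeds at most $Ah$.

### 3.2 The Optimization Algorithm

Fix $m\ge6\kappa$ and put $r_k=R(3\kappa/m)^k$. The agents first move to $c_0=0$ and set $g^i_0=0$. At the start of round $k$ they rest at a common point $c_k$. Agent $i$ stores a vector $g^i_k$, and all agents know the average $\bar g_k$ of these vectors. The round has three steps.

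1. All agents visit the points of an agreed $(r_k/m)$-net of $\mathbb B(c_k,r_k)$, with at most $(3m)^n$ points, and return to $c_k$. At each net point $x$, agent $i$ measures $\nabla f^i(x)$. It rounds the coordinates of $\nabla f^i(x)-g_k^i$ to the nearest multiples of $\varrho r_k/(m\sqrt n)$, obtaining $\xi^i(x)$.
2. By Lemma 3.1, all agents learn $G(x)=\bar g_k+\frac1N\sum_i\xi^i(x)$ at every net point.
3. They move to the first net point $c_{k+1}$ that minimizes $\|G\|$. They set $g^i_{k+1}=g^i_k+\xi^i(c_{k+1})$, so that $\bar g_{k+1}=G(c_{k+1})$.

A move of length $\ell$ is made from rest to rest in time $2\sqrt{\ell/A}$. The first move is padded by waiting to last $2\sqrt{R/A}$.

**Theorem 3.1.** Under Assumptions 2.1–2.3, let $0<\varepsilon<R$ and
$$K=\Big\lceil\frac{\ln(R/\varepsilon)}{\ln(m/(3\kappa))}\Big\rceil,\qquad L=\lceil\log_2(7Nm\sqrt n)\rceil .$$
If
$$T\ge22(3m)^n\sqrt{R/A}+Kh\big(2H+8n(3m)^nL\big), \tag{3}$$
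then $K$ rounds leave all agents at rest, by time $T$, at a common point within $\varepsilon$ of $z^*$. The controller is $A$-bounded, and speeds are at most $\max\{\sqrt{2AR},Ah\}$.

**Proof.** We show by induction that
$$\|c_k-z^*\|\le r_k,\qquad\|\nabla f^i(c_k)-g_k^i\|\le\varrho r_k. \tag{4}$$
For $k=0$ this is Assumption 2.2.

Given (4), the vectors rounded in Step 1 have norm at most $2\varrho r_k$. The resulting integers have modulus at most $\lceil2m\sqrt n\rceil\le3m\sqrt n$. After a common shift they are nonnegative, with sums at most $6Nm\sqrt n<2^L$. Thus Lemma 3.1 applies with $P\le n(3m)^n$.

Each rounding error has norm at most $\varrho r_k/m$, so $\|G-\nabla F\|\le\varrho r_k/m$ on the net. At the net point nearest to $z^*$ we have $\|G\|\le2\varrho r_k/m$. Hence $\|\nabla F(c_{k+1})\|\le3\varrho r_k/m$, and strong convexity gives $\|c_{k+1}-z^*\|\le r_{k+1}$. The second inequality in (4) at $k+1$ follows from the rounding bound, since $r_k/m\le r_{k+1}$. Finally, $r_K\le\varepsilon$.

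Apart from signaling, round $k$ has at most $2(3m)^n$ moves of length at most $2r_k$. Since $r_{k+1}\le r_k/2$, these moves and the initial one take at most $22(3m)^n\sqrt{R/A}$ in total. Adding the $K$ summations gives (3). A move of length $\ell\le2R$ has top speed $\sqrt{A\ell}$. ∎

The algorithm can be executed without knowing the parameters of (1).

**Lemma 3.2.** Suppose $M^i$ is symmetric and uniformly positive definite, and $\dot M^i-2C^i$ is skew-symmetric. Suppose also that $\|M^i\|\le k_M$ and $\|C^i(q,v)\|\le k_C\|v\|$, with $k_M$ and $k_C$ known. Let $p$ be a reference with the agent's initial state, $\|\ddot p\|\le A$ and $\|\dot p\|\le V$. Then
$$\tau^i=-\big(k_M\|\ddot p\|+k_C\|\dot q^i\|\|\dot p\|\big)\frac{s}{\|s\|},\qquad s=\dot q^i-\dot p,$$
has $q^i=p$ as its unique Filippov solution, and $\|\tau^i\|\le k_MA+k_CV^2$.

If $Ah^2\le4\eta$, the algorithm therefore needs torque at most
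$$\big(k_M+k_C\max\{2R,4\eta\}\big)A, \tag{5}$$
and no torque after $T$.

**Remark 3.1.** Signaling by motion appears in Dieudonné et al. (2009). Quantizing gradient differences on a shrinking grid appears in Magnússon et al. (2020). Lemma 3.2 is standard unit-vector control (Utkin, 1992).

## 4. Delayed Measurements and an Accuracy Lower Bound

In this section we fix an $A$-bounded controller, put $h=\sqrt{2\eta/A}$, and start all agents at the origin.

### 4.1 Two Admissible Signals

**Delayed signal.** Extend $y^j$ by zero to negative times and let
$$\hat y^{ij}(t)=y^j(t-h)+h\,\dot y^j(t-h). \tag{6}$$
Its error is at most $Ah^2/2=\eta$.

**Coded signal.** Let $t_l=lh/2$ and $p_0=v_0=0$. We maintain
$$\|y^j(t_l)-p_l\|\le\eta/4,\qquad\|\dot y^j(t_l)-v_l\|\le\eta/(2h), \tag{7}$$
and show every neighbor of $j$ the signal
$$\hat y^{ij}(t)=p_l+(t-t_l)v_l,\qquad t_l\le t<t_{l+1}. \tag{8}$$
Its error is at most $\eta/4+\eta/4+Ah^2/8=3\eta/4$. Also $\|\dot y^j(t_{l+1})-v_l\|\le3\eta/(2h)$.

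At $t_{l+1}$, both prediction errors are thus at most three times the tolerances in (7). We restore (7) by correcting each prediction with a point of a scaled copy of a fixed $\frac13$-net of the unit ball. The pair of corrections is a *symbol*, emitted at $t_{l+1}$. It has at most $49^n<2^{6n}$ values. A dummy symbol is emitted at time $0$.

Any assignment of (6) or (8) to the agents defines a run. Indeed, the signals on $[t_l,t_{l+1})$ depend only on the trajectories on $[0,t_l]$.

Now let $S_1,S_2$ be sets of $\varphi N$ agents each, at graph distance $d\ge2$. Suppose each has at most $w$ boundary agents. Put
$$a=\frac{\varrho+\rho}2,\qquad\gamma=\frac{\varrho-\rho}{\varrho+\rho},\qquad\Delta=(d-1)h.$$
Give all agents of $S_p$ a common objective $g_p$, and all remaining agents the objective $\frac a2\|x\|^2$. Use coded signals for the boundary agents of $S_1$ and $S_2$, and delayed signals for everyone else.

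Let $W_p^j$ be the list of symbols emitted by $S_p$ during $[j\Delta,(j+1)\Delta)$. It has at most $12nw(d-1)$ bits.

**Lemma 4.1.** For $p\in\{1,2\}$ and $j\ge0$, the list $W_p^j$ and the trajectories of $S_p$ on $[0,(j+1)\Delta]$ are determined by $g_p$ and $W_{3-p}^0,\dots,W_{3-p}^{j-1}$.

### 4.2 The Lower Bound

Fix a smooth function $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. There is an absolute constant $\lambda\ge4$ such that, for every $e\in\mathbb R^n$, the Hessian of $\psi_e(x)=e^\top x\,\chi(\|x\|)$ has norm at most $\lambda\|e\|$. Define
$$\sigma=\gamma\varphi/\lambda,\qquad Q=96nwd,\qquad\Gamma=2Q^{1/n}/\sigma. \tag{9}$$

For $k\ge1$, consider a rooted tree in which nodes of depth below $k-1$ have $Q$ children. Nodes of depth $k-1$ have three children, which are leaves. Party 1 owns the internal nodes of odd depth, and party 2 those of even depth. A party's *input* selects one child of each node it owns. Following the selections from the root leads to a leaf.

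**Lemma 4.2.** There are points $c_u$, indexed by the nodes, and smooth objectives $g_p$, depending only on the input of party $p$, with the following properties.

- The network satisfies Assumption 2.2.
- The minimizer is $z^*=c_u$, where $u$ is the selected leaf.
- Points of distinct sibling leaves are at least $\sigma R\,\Gamma^{-(k-1)}$ apart.

**Lemma 4.3.** Suppose the parties deterministically exchange $k-1$ alternating messages of $b$ bits, party 1 speaking first, and $Q\ge4(b+2)$. Then there are two input pairs that produce the same messages and select distinct sibling leaves. In both pairs, the party that does not own depth $k-1$ has the same input.

**Theorem 4.1.** If $T\le k(d-1)\sqrt{2\eta/A}$ for an integer $k\ge1$, then every $A$-bounded controller has error at least
$$\tfrac12\,\sigma R\,\Gamma^{-(k-1)}. \tag{10}$$

**Proof.** Use the objectives of Lemma 4.2 and the runs of Section 4.1. For $1\le j\le k-1$, let message $j$ be sent by the owner $p$ of depth $j$. It consists of $W_p^{j-2}$ and $W_p^{j-1}$, where $W_p^{-1}$ is empty.

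The sender has already received the other party's lists up to index $j-2$. By Lemma 4.1, its message is a function of its input and the earlier messages. Each message fits in $b=24nw(d-1)$ bits, and $Q\ge4(b+2)$.

Let $p$ now be the party that does not own depth $k-1$. After $k-1$ messages it has the other party's lists up to index $k-2$. Since $T\le k\Delta$, Lemma 4.1 shows that its input and the messages determine the positions of $S_p$ at time $T$.

These positions therefore coincide for the two input pairs of Lemma 4.3. The two minimizers are at least $\sigma R\Gamma^{-(k-1)}$ apart, so one of the runs has error at least (10). ∎

**Remark 4.1.** Lemma 4.3 is a deterministic pointer-chasing argument in the tradition of Nisan and Wigderson (1993). Nanongkai et al. (2011) combine pointer chasing with network diameter. Nested hard functions go back to Nemirovski and Yudin (1983), and a one-dimensional nested perturbation of a quadratic appears in arXiv:2612.37288, Appendix A.3. Lemma 4.2 places a perturbation at every node of the tree and divides the levels between two parties.

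## 5. The Least Acceleration

Assumptions 2.1–2.3 hold throughout this section. The quantities $n,\rho,\varrho,R,\eta,T$ are fixed, and implied constants may depend on $n$, $\kappa$ and $R/\eta$.

### 5.1 Objectives with Lipschitz Gradients

**Theorem 5.1.** Let $\varepsilon=RN^{-\alpha}$ and $N\to\infty$. Suppose either that $\alpha>0$ is fixed with $n\alpha\notin\mathbb Z$, or that $\alpha\to\infty$. On the path with $N$ nodes,
$$A^*(\varepsilon)=(2+o(1))\,\eta\left(\frac{\lceil n\alpha\rceil N}{T}\right)^2. \tag{11}$$
The upper bound holds on every connected graph with $N$ nodes, and is achieved with measured gradients only.

**Proof.** *Lower bound.* Let $S_1$ and $S_2$ be the first and last $\lceil N/\ln N\rceil$ agents of the path. Then $w=1$, $d=(1-o(1))N$, and
$$\ln(2/\sigma)=o(\ln N),\qquad\ln\Gamma=(1+o(1))\frac{\ln N}{n}.$$
Let $k$ be the largest integer with
$$(k-1)\ln\Gamma+\ln(2/\sigma)<\alpha\ln N.$$
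In the first case, $k=\lceil n\alpha\rceil$ for all large $N$. In the second, $k=(1+o(1))n\alpha$. For this $k$, the quantity (10) exceeds $\varepsilon$. Theorem 4.1 gives $A^*(\varepsilon)\ge2\eta\,(k(d-1)/T)^2$.

*Upper bound.* Apply Theorem 3.1 with $(3m)^n=N/\ln^2N$. Then $L=O(\ln N)$ and $\ln(m/(3\kappa))=(1-o(1))(\ln N)/n$. Hence $K=\lceil n\alpha\rceil$ for all large $N$ in the first case, and $K=(1+o(1))n\alpha$ in the second.

Fix $\delta>0$ and set $A=(2+\delta)\eta/h^2$, so that $\sqrt{R/A}=O(h)$. Since $2H\le N$, the right side of (3) is at most $(1+o(1))KNh$. Thus (3) holds for some $h=(1-o(1))T/(KN)$. As $\delta$ is arbitrary, (11) follows. ∎

**Remark 5.1.** For planar agents, the accuracies $RN^{-1/4}$, $RN^{-3/4}$ and $RN^{-5/4}$ need accelerations in the asymptotic ratio $1:4:9$. When $n\alpha$ is a fixed integer, the proof only places the factor $\lceil n\alpha\rceil$ in (11) between $n\alpha$ and $n\alpha+1$.

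**Corollary 5.1.** Fix $\nu\ge1$. For all sufficiently large $D$, every graph of diameter $D$ with $N\le D^\nu$, and every $0<\varepsilon\le RD^{-\nu-3}$,
$$A^*(\varepsilon)=\Theta\!\left(\eta\Big(\frac{D\ln(R/\varepsilon)}{T\ln D}\Big)^2\right),$$
where the constants may also depend on $\nu$.

**Proof.** Put $x=\ln(R/\varepsilon)/\ln D\ge\nu+3$. Let $S_1,S_2$ be single agents at distance $D$. For large $D$ we have $2/\sigma\le\Gamma\le D^{\nu+2}$. So (10) is at least $RD^{-(\nu+2)k}$, which exceeds $\varepsilon$ for $k=\lfloor x/(\nu+3)\rfloor\ge x/(2\nu+6)$. Theorem 4.1 gives the lower bound.

For the upper bound, take $(3m)^n=\sqrt D$ and $A=4\eta/h^2$ in Theorem 3.1. Then $K=O(x)$ and $L=O(\ln D)$, so the right side of (3) is $O(xDh)$. ∎

### 5.2 Quadratic Objectives

For quadratic objectives, the costs of distance and accuracy add instead of multiplying. Let $A^*_{\rm quad}$ be defined as $A^*$, with all $f^i$ quadratic.

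**Proposition 5.1.**

(i) On every connected graph, every $A$-bounded controller has error at least $(R/N)\,64^{-\lceil2T/h\rceil}$, where $h=\sqrt{2\eta/A}$, already for quadratic objectives. In particular, no such controller solves the exact DPTCO problem.

(ii) On the path with $N\ge3$, for $0<\varepsilon\le R/N^2$,
$$A^*_{\rm quad}(\varepsilon)=\Theta\big(\eta\,(N+\ln(R/\varepsilon))^2/T^2\big).$$
For fixed $\alpha>0$ and $N\to\infty$, $A^*_{\rm quad}(RN^{-\alpha})=(2+o(1))\eta N^2/T^2$.

**Proof.** (i) Give agent 1 the objective $\frac a2\|x-z\|^2$ with $\|z\|\le R$, and give the others $\frac a2\|x\|^2$. Then $z^*=z/N$. Use the coded signal for agent 1 and delayed signals for the others. The position $y^2(T)$ is determined by the symbols emitted before $T$, so it has at most $2^{6n\lceil2T/h\rceil}$ values. Balls around these values, with radius equal to the error, cover $\mathbb B(0,R/N)$. Comparing volumes proves the claim.

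(ii) In the setting of Lemma 4.1, take $g_1=\frac a2\|x\|^2$ and $g_2=\frac a2\|x\pm Re_1\|^2$. If $T\le\Delta$, the positions of $S_1$ at $T$ do not depend on the sign, so the error is at least $\varphi R$.

Taking $S_1,S_2$ to be the two end agents shows that error $R/N^2$ requires $T>(N-2)h$. Together with (i), this gives the first lower bound. The sets used in Theorem 5.1 give the second.

For the upper bounds, the agents measure their gradients at $0,Re_1,\dots,Re_n$. They round the coordinates to multiples of $\rho\varepsilon/(6n)$ and sum them by Lemma 3.1, with $L=O(\ln(NR/\varepsilon))$.

The map $\nabla F$ is affine. On $\mathbb B(0,R)$, the absolute values of the affine interpolation weights sum to at most $3\sqrt n$. The interpolant $G$ of the averaged data therefore satisfies $\|G-\nabla F\|\le\rho\varepsilon/2$ on that ball. An agreed minimizer of $\|G\|$ over the ball has $\|\nabla F\|\le\rho\varepsilon$, so it lies within $\varepsilon$ of $z^*$.

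For any $h$ with $Ah^2>2\eta$, the total time including the last move is
$$O(\sqrt{R/A})+h\big(N+O(\ln(NR/\varepsilon))\big).$$
Both upper bounds follow as in Theorem 5.1. ∎

## 6. Conclusion

With bounded acceleration, the exact convergence obtained by Zuo, Li and Zhu cannot be guaranteed under any positive worst-case error in the neighbors' positions. On long paths, (11) gives the cost of approximate convergence, including its constant. Knowing the gradient functions instead of measuring them does not change this leading term. Restricting to quadratic objectives removes the factor $\lceil n\alpha\rceil^2$.

The lower bounds concern acceleration, and hence torque for point masses. For configuration-dependent inertia, we prove only the torque upper bound (5). Torque lower bounds for such plants, random sensing errors, and sharp constants on other graphs are left open.

## References

- Abdel Aal, O. F., Chen, J., Viola, J., and Chen, Y. (2026). Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs. arXiv:2610.17484.
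- Aldana-López, R., Seeber, R., Haimovich, H., and Gómez-Gutiérrez, D. (2023). On inherent limitations in robustness and performance for a class of prescribed-time algorithms. *Automatica*, 158.
- Assadi, S., Karpov, N., and Zhang, Q. (2019). Distributed and streaming linear programming in low dimensions. *PODS*.
- Dieudonné, Y., Dolev, S., Petit, F., and Segal, M. (2009). Deaf, dumb, and chatting asynchronous robots. *OPODIS*.
- Magnússon, S., Shokri-Ghadikolaei, H., and Li, N. (2020). On maintaining linear convergence of distributed learning and optimization under limited communication. *IEEE Trans. Signal Processing*, 68.
- Nanongkai, D., Das Sarma, A., and Pandurangan, G. (2011). A tight unconditional lower bound on distributed random walk computation. *PODC*.
- Nemirovski, A. S., and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nisan, N., and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Computing*, 22.
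- *Optimal oracle complexity across all dimensions with quadratic work per iteration* (2026). arXiv:2612.37288.
- Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.
- Song, Y., Wang, Y., Holloway, J., and Krstić, M. (2017). Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time. *Automatica*, 83.
- Tsitsiklis, J. N., and Luo, Z.-Q. (1987). Communication complexity of convex optimization. *J. Complexity*, 3.
- Tyurin, A. (2026). Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.
- Utkin, V. I. (1992). *Sliding Modes in Control and Optimization*. Springer.
- Zhang, Y., Deng, Z., and Hong, Y. (2017). Distributed optimal coordination for multiple heterogeneous Euler–Lagrangian systems. *Automatica*, 79.
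- Zuo, G., Li, M., and Zhu, L. (2024). Small-gain theorem based distributed prescribed-time convex optimization for networked Euler-Lagrange systems. arXiv:2407.19496.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** Let $c$ be the common point. A *pulse* applies the accelerations $Ae_1$, $-Ae_1$, $Ae_1$ for durations $h$, $2h$, $h$, or the negatives of these. It returns the agent to rest at $c$, and its top speed is $Ah$. At time $h$ into the pulse, the displacement is $\pm\frac12Ah^2e_1$. Since $\frac12Ah^2>\eta$, each neighbor reads the sign correctly from $e_1^\top(\hat y^{ij}-c)$. One pulse thus sends one bit.

Fix a breadth-first tree of height $H$. Write each list as $B=PL$ bits, with the least significant bit of each integer first. A non-root agent at depth $\ell$ starts pulse number $b\in\{0,\dots,B-1\}$ at time $(H-\ell+4b)h$.

Its children started their pulses number $b$ exactly $h$ earlier, so it has just read their bits. It adds these bits, its own bit and its carry. It sends the parity and keeps the integer part of half the total as the new carry. It therefore sends the sum over its subtree. No carry passes between integers, because all sums are below $2^L$. The root performs the same addition without moving.

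By time $(H+4B)h$, the root knows the full sum and everyone is at rest. The root then sends the sum down the tree. An agent at depth $\ell<H$ starts pulse $b$ at time $(H+4B+\ell+4b)h$. All pulses end by $(2H+8B)h$. ∎

**Lemma 3.2.** Drop the index $i$. From (1),
$$M\dot s+Cs=\tau-M\ddot p-C\dot p.$$
Skew-symmetry gives
$$\frac{d}{dt}\Big(\tfrac12s^\top Ms\Big)=s^\top(\tau-M\ddot p-C\dot p)\le0$$
almost everywhere, because the gain dominates $\|M\ddot p+C\dot p\|$. Since $s(0)=0$, every solution has $s\equiv0$, and so $q=p$.

Conversely, $q=p$ is a solution. Its torque $M\ddot p+C\dot p$ lies in the ball of values that the Filippov regularization allows at $s=0$. The gain along it is at most $k_MA+k_CV^2$. ∎

## Appendix B. Proof of Lemma 4.1

By symmetry take $p=1$. Consider two runs with the same $g_1$, in which the symbols emitted by $S_2$ before time $s=j\Delta$ agree. For $i\notin S_2$, put
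$$\ell(i)=\min\{\operatorname{dist}(i,S_2),d\},\qquad s_i=s+(\ell(i)-1)h.$$
We show by induction on $l$ that every $i\notin S_2$ has the same trajectory in both runs on $[0,\min\{t_l,s_i\}]$. The case $l=0$ is immediate.

Let $t<\min\{t_{l+1},s_i\}$, and let $i'$ be a neighbor of $i$. There are three cases.

- If $i'\in S_2$, then $i'$ is a boundary agent and $s_i=s$. Its signal at $t$ depends on symbols emitted before $s$, which agree.
- If $i'\notin S_2$ has a delayed signal, then $\ell(i')\ge\ell(i)-1$. Its signal depends on its state at $t-h<\min\{t_l,s_{i'}\}$, which agrees.
- If $i'\notin S_2$ has a coded signal, then $i'\in S_1$, so $s_{i'}\ge s_i$. Its signal depends on its states at times at most $\min\{t_l,t\}$, which agree.

Agent $i$ thus has the same objective and the same signals before $\min\{t_{l+1},s_i\}$ in both runs. Causality completes the induction.

For $i\in S_1$ we have $s_i=(j+1)\Delta$. The trajectories of $S_1$ up to that time determine $W_1^j$. ∎

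## Appendix C. Proof of Lemma 4.2

Put $c_{\rm root}=0$, and give an internal node $u$ of depth $j$ the radius $r_u=R\Gamma^{-j}$. Call the open balls around $c_u$ of radii $r_u$ and $r_u/2$ the *cell* and the *core* of $u$.

If $j<k-1$, place the points of the $Q$ children in $\mathbb B(c_u,\sigma r_u)$, at mutual distance at least $\sigma r_uQ^{-1/n}=2r_u/\Gamma$. Their cells are disjoint. They lie in the core of $u$, because $\sigma\le1/4$ and $1/\Gamma\le\sigma/2$.

If $j=k-1$, place the three leaves at $c_u$ and $c_u\pm\sigma r_ue_1$. This gives the stated separation.

Let $\pi(u)$ be the selected child of $u$, and let $e_u=c_{\pi(u)}-c_u$. Define
$$b_u(x)=-\frac a\varphi\,r_u\,\psi_{e_u}\!\Big(\frac{x-c_u}{r_u}\Big),\qquad g_p(x)=\frac a2\|x\|^2+\sum_{u\text{ owned by }p}b_u(x).$$
The function $b_u$ vanishes outside the cell of $u$. On the core it equals the affine function $-\frac a\varphi e_u^\top(x-c_u)$. Its Hessian has norm at most $a\lambda\sigma/\varphi=a\gamma$.

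The sets "cell minus core" of different nodes are disjoint. At each point, therefore, at most one $b_u$ has a nonzero Hessian. Hence
$$\rho I=a(1-\gamma)I\preceq\nabla^2g_p\preceq a(1+\gamma)I=\varrho I.$$
Outside $\mathbb B(0,R)$ we have $\nabla g_p(x)=ax\ne0$. The minimizer of $g_p$ thus lies in that ball, which gives $\|\nabla g_p(0)\|\le\varrho R$.

The average objective is $F=\frac a2\|x\|^2+\varphi\sum_ub_u$. We claim that, on the cell of each internal node $u$ of the selected path,
$$F(x)=\frac a2\|x-c_u\|^2+\text{const}+\varphi\sum_{v}b_v(x),$$
where $v$ ranges over the internal nodes of the subtree of $u$. This holds at the root.

On the core of $u$,
$$\frac a2\|x-c_u\|^2+\varphi b_u(x)=\frac a2\|x-c_{\pi(u)}\|^2+\text{const}.$$
If $\pi(u)$ is internal, the subtrees of its siblings contribute nothing on its cell, and the claim passes to $\pi(u)$. If $\pi(u)$ is a leaf, the identity shows that $\nabla F(c_{\pi(u)})=0$. Thus $z^*$ is the point of the selected leaf, and it lies in $\mathbb B(0,R)$. ∎

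## Appendix D. Proof of Lemma 4.3

Let $X$ be a set of inputs of one party, and let $u$ be a node. Consider all assignments of selections to that party's nodes in the subtree of $u$. The *density of $X$ at $u$* is the fraction of these assignments that are restrictions of members of $X$.

For $j=0,\dots,k-1$, we construct a node $u$ of depth $j$ and input sets $X_1,X_2$ with two properties.

- All pairs in $X_1\times X_2$ produce the same first $j$ messages, and their selected paths pass through $u$.
- At $u$, the set of the owner of $u$ has density at least $1/2$, and the other set has density at least $1/4$.

For $j=0$, take the root and all inputs.

Suppose the properties hold for some $j<k-1$. The next speaker does not own $u$. In its set, keep one input for each restriction to the subtree of $u$. Then keep only the inputs that produce the most frequent next message. The remaining set has density at least $2^{-b-2}$ at $u$.

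Since the speaker does not own $u$, this density is at most the product of its densities at the $Q$ children. Call a child *bad* if the density there is below $1/2$. There are at most $b+2\le Q/4$ bad children.

At most a quarter of all the owner's assignments on the subtree select a bad child at $u$. The owner's set has density at least $1/2$, so its members that select good children have density at least $1/4$.

By averaging, there is a good child $c$ such that the owner's set realizes at least a quarter of the assignments that select $c$. Keep only the owner's inputs that select $c$. This set has density at least $1/4$ at $c$. The speaker owns $c$ and has density at least $1/2$ there. Both properties now hold for $j+1$, with $c$ in place of $u$.

At depth $k-1$, the node $u$ has three children, and its owner's set has density at least $1/2$. That set therefore contains inputs selecting two different children. Pairing each with one fixed input from the other set proves the lemma. ∎
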